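\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\title{A Lavrentiev Gap and the Critical Growth Exponent for Pontryagin's Principle Based Algorithms in Parabolic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract} We study the augmented Method of Successive Approximations (MSA) for unconstrained Neumann control of a linear parabolic equation with $C^1$ coefficients in dimension $N\in\{2,3\}$. The control cost is quadratic, and the state cost $F$ is nonnegative and convex with $F''_{yy}\le C(1+|y|)^{m-2}$. The critical exponent is $m^*=2(N+2)/(N-1)$. For $m\le m^*$, the method converges linearly for every sufficiently large constant penalty. For every $m>m^*$, we construct a cost, which may be taken $C^\infty$, with a Lavrentiev gap: the infimum over $L^q$ controls, $q>N+1$, exceeds the minimum over $L^2$ controls. No control in $L^q$ then satisfies Pontryagin's principle even approximately, and the augmented MSA fails to converge for every initial control in $L^q$ and every constant penalty. For distributed control on a smooth interior subdomain in dimension three, the critical exponent is $10$.

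\medskip\noindent\textbf{Keywords} Optimal control $\cdot$ Parabolic equation $\cdot$ MSA $\cdot$ Lavrentiev phenomenon

\section{Introduction}
We consider the boundary control problem
\begin{equation}\label{P}\tag{P}
\min_v\ J(v):=\int_{\Omega_T}F(x,t,y)\,dx\,dt+\frac12\int_{\Sigma_T}v^2\,ds\,dt,
\end{equation}
where the state solves
\begin{equation}\label{state}
y_t+Ay+y=0\ \text{ in }\Omega_T,\qquad
\frac{\partial y}{\partial n_A}+v=0\ \text{ on }\Sigma_T,\qquad y(\cdot,0)=0 .
\end{equation}
The assumptions are given in Subsection 2.1.

The MSA \cite{CL} alternates between solving the state and adjoint equations and minimizing the Hamiltonian. Penalizing the change of the control turns it into a descent method; see \cite{SS,LCTE,SeSi} for ordinary and stochastic equations and \cite{BB} for parabolic ones. You and Zhang \cite{YZ} study this augmented MSA in a class of problems that contains \eqref{P}, with boundary controls in $L^q$, $q>N+1$. Their Assumption 1, modelled on \cite{RZ}, allows any growth in $y$. Their error estimate also uses their Assumption 2, which bounds the first two $y$-derivatives of the data in $L^\infty$ and so excludes even quadratic tracking.

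We determine how far this second assumption can be relaxed for \eqref{P}. Up to growth of order
\[
m^*=\frac{2(N+2)}{N-1}\qquad(m^*=8\text{ for }N=2,\quad m^*=5\text{ for }N=3),
\]
the estimate survives on bounded sets by a standard argument (Theorem \ref{thm:pos}). One might expect convexity to remove any restriction on the growth, since \eqref{P} is then strongly convex. Our main result, Theorem \ref{thm:gap}, shows that it does not. For every $m>m^*$, $\gamma>2$ and $\eps\in(0,\frac12]$, there is a cost
\begin{equation}\label{cost}
F(x,t,y)=\frac\kappa2\big(y-y_d(x,t)\big)^2+\mu(x,t)|y|^m,
\end{equation}
with $y_d$ smooth and $\mu\ge0$ continuous, such that
\[
\min_{L^2(\Sigma_T)}J\le\eps,\qquad \inf_{L^\gamma(\Sigma_T)}J\ge1+\eps .
\]
In dimension three, a polynomial of degree six in $y$ suffices. The obstruction concerns every algorithm whose output lies in $L^q$: no number of state and adjoint solves brings the residual in Pontryagin's principle below $1$ (Corollary \ref{cor}).

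The closest positive result that we know is due to Casas and Wachsmuth \cite{CW}. For semilinear equations with a quadratic tracking cost and no control constraints, they show that $L^2$-optimal controls are bounded. Gaps between infima over different spaces go back to Lavrentiev \cite{La}. See \cite{BM} for regular one-dimensional integrands, \cite{BK} for the numerical consequences, and \cite{Zh,ELM,BDS} for convex integrands with nonstandard growth in the gradient. From Zhikov's examples we take the idea of certifying a gap by a singular function and a dual field whose pairing has a nonzero flux at one point. In \eqref{P} the fast growth is in a convex term of order zero. On Sobolev spaces such terms are usually harmless, because functions can be truncated; compare \cite{BrBr}. A solution of \eqref{state} cannot be truncated without violating the equation, and our construction exploits this. We know of no earlier gap for a linear parabolic control problem with a convex cost.

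Section 2 fixes the setting. Section 3 proves the error estimate and convergence for $m\le m^*$. Section 4 constructs the counterexample for $m>m^*$ and extends both results to distributed control.

\medskip\noindent\textbf{Notation} We write $\xi=(x,t)$ and $[\xi]=(|x|^4+t^2)^{1/4}$. The symbol $\|\cdot\|$ is the norm of $L^2(\Sigma_T)$, and $\|\cdot\|_r$ is the norm of $L^r(\Omega_T)$. Gradients are spatial. The constants $c,C>0$ may change from line to line.

\section{Preliminary results}
\subsection{Problem setting}
Let $\Omega\subset\R^N$, $N\in\{2,3\}$, be a bounded domain of class $C^{2,\beta}$, and let $T>0$. Put $\Omega_T=\Omega\times(0,T)$ and $\Sigma_T=\partial\Omega\times(0,T)$. The operator $Ay=-\sum\partial_{x_j}(a_{ij}\partial_{x_i}y)$ is symmetric and uniformly elliptic, with $a_{ij}\in C^1(\overline\Omega)$. We write
\[
\mathcal L=\partial_t+A+1,\qquad \mathcal L^*=-\partial_t+A+1 .
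\]
For $v\in L^2(\Sigma_T)$, let $Sv$ be the weak solution of \eqref{state}. As in \cite{YZ}, the algorithm works in $\V=L^q(\Sigma_T)$ for a fixed $q>N+1$.

\begin{assumption}\label{A}
The function $F\ge0$ is measurable in $\xi$ and of class $C^2$ in $y$. The functions $F(\cdot,0)$ and $F'_y(\cdot,0)$ are bounded, and for some $m\ge2$,
\[
|F''_{yy}(\xi,y)|\le C(1+|y|)^{m-2}.
\]
\end{assumption}

For every $m$, the data of \eqref{P} then satisfy Assumption 1 of \cite{YZ}. If $F$ is convex in $y$, then $J:L^2(\Sigma_T)\to[0,\infty]$ is proper, lower semicontinuous and strongly convex. It has a unique minimizer $\bar v$, and
\begin{equation}\label{sc}
\tfrac12\|v-\bar v\|^2\le J(v)-J(\bar v).
\end{equation}

We use two standard facts about the Neumann problem.
\begin{itemize}
\item With continuous initial data, a source in $L^r(\Omega_T)$, $r>N/2+1$, and boundary data in $\V$, the solution belongs to $C(\overline\Omega_T)$ \cite{RZ}.
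\item The heat kernel is bounded by $Ct^{-N/2}e^{-c|x-x'|^2/t}$ for $0<t\le T$ \cite[Theorem 3.2.9]{Da}.
\end{itemize}
Let $d=N+1$ be the parabolic dimension of $\Sigma_T$, and set
\[
\alpha^*=N-\frac d2=\frac{N-1}2,\qquad\text{so that}\qquad m^*=\frac{N+2}{\alpha^*}.
\]

\begin{lemma}\label{lem:S}
Let $\gamma>1$ have a conjugate exponent $\gamma'>d/N$, and put $\gamma^\sharp=(N+2)/(N-d/\gamma')$. Then $S:L^\gamma(\Sigma_T)\to L^{\gamma^\sharp}(\Omega_T)$ is bounded. In particular, $S$ maps $L^2(\Sigma_T)$ boundedly into $L^{m^*}(\Omega_T)$.
\end{lemma}
\begin{proof}
The Gaussian bound gives $|Sv(\xi)|\le C\int_{\Sigma_T}[\xi-\xi']^{-N}|v(\xi')|\,d\xi'$. Let $v$ have norm one in $L^\gamma$, and split the integral at $[\xi-\xi']=R$. By H\"older's inequality, the far part is at most $\ell:=CR^{d/\gamma'-N}$. The near kernel has integral at most $CR^{d-N}$ in $\xi'$ and at most $CR^2$ in $\xi$. By Schur's test, the near part has $L^\gamma$ norm at most $CR^{(d-N)/\gamma'+2/\gamma}$. Chebyshev's inequality gives
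\[
|\{|Sv|>2\ell\}|\le CR^{N+2}=C\ell^{-\gamma^\sharp}.
\]
This holds on an open range of $\gamma$, and $\gamma^\sharp\ge\gamma$. The Marcinkiewicz interpolation theorem completes the proof.
\end{proof}

\subsection{Pontryagin's Principle}
Let $v\in\V$ and $y=Sv$. The adjoint state $p\in C(\overline\Omega_T)$ solves
\begin{equation}\label{adj}
\mathcal L^*p=F'_y(\cdot,y)\ \text{ in }\Omega_T,\qquad \frac{\partial p}{\partial n_A}=0\ \text{ on }\Sigma_T,\qquad p(\cdot,T)=0 .
\end{equation}
Up to terms independent of the control, the Hamiltonian is $H(v,p)=\frac12v^2-pv$. Pontryagin's principle states that the residual
\[
\mathcal R(v):=\int_{\Sigma_T}\Big(H(v,p)-\min_{w\in\R}H(w,p)\Big)=\tfrac12\|v-p\|^2
\]
vanishes at an optimal control $v\in\V$.

\begin{lemma}\label{lem:inc}
Let Assumption \ref{A} hold. For $v\in\V$, $y=Sv$ and $w\in L^2(\Sigma_T)$,
\begin{equation}\label{inc}
\begin{aligned}
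J(w)-J(v)={}&\int_{\Sigma_T}\big(H(w,p)-H(v,p)\big)\\
&+\int_{\Omega_T}\big(F(\cdot,Sw)-F(\cdot,y)-F'_y(\cdot,y)(Sw-y)\big).
\end{aligned}
\end{equation}
If $F$ is convex in $y$, then $\mathcal R(v)\ge J(v)-J(\bar v)$.
\end{lemma}
\begin{proof}
Testing \eqref{state} with $p$ gives $\int_{\Omega_T}F'_y(\cdot,y)S(w-v)=-\int_{\Sigma_T}p(w-v)$, which is \eqref{inc}. The first integral in \eqref{inc} is at least $-\mathcal R(v)$. For convex $F$ the second is nonnegative. Take $w=\bar v$.
\end{proof}

\section{Method of Successive Approximations}
\subsection{Augmented MSA}
We allow the penalty of \cite{YZ} to change from step to step.

\begin{algorithm}[H]
\caption{Augmented MSA for \eqref{P}}\label{alg}
\begin{algorithmic}[1]
\State Choose $v_0\in\V$.
\For{$k=0,1,2,\dots$}
\State Compute $y_k=Sv_k$ and the solution $p_k$ of \eqref{adj}.
\State Choose $\rho_k\ge0$ and set, pointwise on $\Sigma_T$,
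\[
v_{k+1}=\arg\min_{w\in\R}\big\{H(w,p_k)+\rho_k(w-v_k)^2\big\}.
\]
\EndFor
\end{algorithmic}
\end{algorithm}

The update is explicit:
\begin{equation}\label{step}
v_{k+1}-v_k=\frac{p_k-v_k}{1+2\rho_k},\qquad
\|v_{k+1}-v_k\|^2=\frac{2\mathcal R(v_k)}{(1+2\rho_k)^2}.
\end{equation}
Since $p_k$ is bounded, all iterates belong to $\V$, whatever the value of $m$.

\subsection{Error Estimate}
The following lemma replaces \cite[Lemma 3.3]{YZ} for problem \eqref{P}.

\begin{lemma}\label{lem:err}
Let Assumption \ref{A} hold with $m\le m^*$. For every $R>0$ there is $\tilde C_R$ such that all $v,w\in\V$ with $\|v\|,\|w\|\le R$ satisfy $\|p\|\le\tilde C_R$ and
\[
J(w)-J(v)\le\int_{\Sigma_T}\big(H(w,p)-H(v,p)\big)+\tilde C_R\|w-v\|^2 ,
\]
where $p$ is the adjoint state of $v$.
\end{lemma}
\begin{proof}
By Taylor's formula and H\"older's inequality, the last integral in \eqref{inc} is at most
\[
C\big(1+\|Sv\|_m+\|Sw\|_m\big)^{m-2}\|S(w-v)\|_m^2 .
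\]
Apply Lemma \ref{lem:S}. The dual form of that lemma gives
$\|p\|\le C\|F'_y(\cdot,Sv)\|_{m'}\le C(1+\|Sv\|_m)^{m-1}$.
\end{proof}

\subsection{Convergence of algorithm}
The proof of \cite[Theorem 3.5]{YZ} infers convergence from square summability of the steps, which alone is not sufficient. We use convexity for that part.

\begin{theorem}\label{thm:pos}
Let Assumption \ref{A} hold with $m\le m^*$, and let $v_0\in\V$. There is $\bar\rho$ such that Algorithm \ref{alg} with any constant penalty $\rho\ge\bar\rho$ satisfies
\begin{equation}\label{desc}
J(v_{k+1})\le J(v_k)-\frac{\mathcal R(v_k)}{1+2\rho}.
\end{equation}
In particular, $\mathcal R(v_k)\to0$. If $F$ is convex in $y$, then
\[
\tfrac12\|v_k-\bar v\|^2\le J(v_k)-J(\bar v)\le\Big(\frac{2\rho}{1+2\rho}\Big)^kJ(v_0).
\]
\end{theorem}
\begin{proof}
Put $R=1+\sqrt{2J(v_0)}$ and $\bar\rho=R+\tilde C_R$. Suppose that $J(v_k)\le J(v_0)$. Then $\|v_k\|\le R-1$, and \eqref{step} gives $\|v_{k+1}\|\le R$. Also by \eqref{step},
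\[
H(v_{k+1},p_k)-H(v_k,p_k)=-\big(2\rho+\tfrac12\big)(v_{k+1}-v_k)^2 .
\]
Lemma \ref{lem:err} yields $J(v_{k+1})-J(v_k)\le-(\rho+\frac12)\|v_{k+1}-v_k\|^2$. This is \eqref{desc}, and the induction continues. In the convex case, combine \eqref{desc} with Lemma \ref{lem:inc} and \eqref{sc}.
\end{proof}

\section{Counterexample above the critical exponent}
We shall construct a function $g$ that is orthogonal to all bounded states, but whose integral against one singular state converges absolutely and is not zero. The cost is then built from $g$.

\subsection{Construction in a half-space}
We first work with the heat equation on $\{x_N\ge0,\ t<0\}$. Fix
\[
0<\alpha_-<\alpha<\alpha_+<\alpha^*,
\]
and note that $\alpha^*\le1$. Let $E(x,t)=(4\pi t)^{-N/2}e^{-|x|^2/4t}$ for $t>0$, and $E=0$ for $t\le0$. The Poisson kernel $P=-2\partial_NE=(x_N/t)E$ satisfies
\begin{equation}\label{Pb}
|P(\xi)|\le C|x_N|\,[\xi]^{-N-2},\qquad |\nabla^kP(\xi)|\le C_k[\xi]^{-N-1-k}.
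\end{equation}
For a point $\zeta=(a,\tau)$ with $a_N>0$, let $\bar a$ be the reflection of $a$ in $\{x_N=0\}$, and put
\[
K_\zeta(x,t)=E(x-a,\tau-t)-E(x-\bar a,\tau-t).
\]
This is the backward Dirichlet Green function with pole $\zeta$. At a point $\sigma$ of $\{x_N=0\}$, we have $K_\zeta(\sigma)=0$ and $\partial_NK_\zeta(\sigma)=P(\zeta-\sigma)$.

For parameters $\lambda\in(0,\frac14]$ and $s\in[\frac12,1]$, set
\begin{gather*}
D(x,t)=(\lambda x,\lambda^2t),\qquad \sigma=(0,-1),\qquad \zeta=(e_N,-s),\\
z=-\lambda^\alpha,\qquad c_k=P(D^k\zeta-\sigma).
\end{gather*}

\begin{lemma}\label{lem:root}
The parameters $\lambda$ and $s\in(\frac12,1)$ can be chosen so that
\begin{equation}\label{root}
\sum_{k\ge0}c_kz^k=0,\qquad \Phi:=\sum_{k\ge1}kc_kz^k<0 .
\end{equation}
\end{lemma}
\begin{proof}
For $k\ge1$, the number $c_k=P(\lambda^ke_N,1-s\lambda^{2k})$ lies between two fixed positive multiples of $\lambda^k$. For small $\lambda$, the negative term $c_1z$ therefore dominates both $\sum_{k\ge1}c_kz^k$ and $\Phi$. Both sums then lie in $(-P(e_N,\frac12),0)$ for all $s\in[\frac12,1]$. The term $c_0=P(e_N,1-s)$ equals $P(e_N,\frac12)$ at $s=\frac12$ and vanishes at $s=1$. Apply the intermediate value theorem.
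\end{proof}

Fix these parameters. With $\epsilon_j=(1+j)^{-4}$, define
\[
Y(\xi)=\sum_{j\ge0}z^{-j}P\big(D^{-j}\xi-\sigma+\epsilon_j(e_N,0)\big),\qquad
Z=\sum_{j\ge0}z^jK_{D^j\zeta}.
\]
The poles of $Y$ lie just outside the half-space, near the points $D^j\sigma$. Thus $Y$ solves the heat equation and is smooth up to $\{x_N=0\}$. The first equation in \eqref{root} has two effects: $Y$ nearly cancels at the poles of $Z$, and $\partial_NZ$ vanishes at the points $D^j\sigma$.

We cut $Z$ off near its poles and near the boundary. Let $\eta$ be smooth, with $0\le\eta\le1$, $\eta=0$ on $(-\infty,\frac12]$ and $\eta=1$ on $[1,\infty)$. Put $t_j=-2\lambda^{2j}$. For a large $j_0$ and $t_{j_0}\le t<0$, define
\[
\psi_0=\theta Z,\qquad
\theta(\xi)=\eta\bigg(\frac{x_N(\log|t|)^4}{|t|^{1/2}}\bigg)\prod_{j\ge j_0}\eta\big([D^{-j}\xi-\zeta]/\epsilon_j\big).
\]

\begin{lemma}\label{lem:half}
The following statements hold on $\{x_N\ge0,\ t_{j_0}\le t<0\}$.
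\begin{enumerate}
\item[(a)] For $k=0,1,2$,
\[
|\nabla^kY|\le C[\xi]^{-\alpha_+-k},\quad
|\nabla^k\psi_0|\le C[\xi]^{\alpha_--N-k},\quad
|\partial_t\psi_0|\le C[\xi]^{\alpha_--N-2}.
\]
The function $Y$ extends continuously to $t=0$, $x\ne0$. As $t\uparrow0$, the function $\psi_0$ and these derivatives of it tend to zero locally uniformly in $x\neq0$, and $\int|\psi_0(x,t)|\,dx\to0$.
\item[(b)] The function $Y\,(\partial_t+\Delta)\psi_0$ is integrable.
\item[(c)] $\int(\psi_0Y)(x,t_j)\,dx\to\Phi$ as $j\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
We rescale the slab $t_j\le t<t_{j+1}$ to $Q=\{x_N\ge0,\ -2\le t<-2\lambda^2\}$. On that slab, the terms of $Y$ with index above $j$ vanish, as do the terms of $Z$ with index below $j$. Hence, for $\xi\in Q$,
\begin{equation}\label{scale}
Y(D^j\xi)=z^{-j}Y_j(\xi),\qquad \psi_0(D^j\xi)=z^j\lambda^{-jN}\theta_j(\xi)Z(\xi),
\end{equation}
where $\theta_j=\theta\circ D^j$ and
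\begin{equation}\label{Yj}
Y_j(\xi)=\sum_{k=0}^jz^kP\big(D^k\xi-\sigma+\epsilon_{j-k}(e_N,0)\big).
\end{equation}

The poles $D^k\zeta$ with $k\ge1$ are at time distance at least $\lambda^2$ from $Q$. So $Z$ is a smooth solution of $(\partial_t+\Delta)Z=0$ on $Q\setminus\{\zeta\}$. Away from $\zeta$, the function $Z$ and its derivatives are $O(e^{-|x|})$. Near $\zeta$, we have $\nabla^kZ=O([\xi-\zeta]^{-N-k})$. By \eqref{root},
\begin{equation}\label{Zzero}
Z=0\ \text{ on }\{x_N=0\},\qquad \partial_NZ(\sigma)=\sum_{k\ge0}c_kz^k=0 .
\end{equation}
For large $j_0$, the derivatives of $\theta_j$ are supported in the two disjoint sets
\[
B_j=\{\epsilon_j/2\le[\xi-\zeta]\le\epsilon_j\}\subset Q,\qquad
\Lambda_j=Q\cap\{c\epsilon_j\le x_N\le C\epsilon_j\}.
\]
They satisfy $|\nabla^k\theta_j|\le C\epsilon_j^{-k}$ and $|\partial_t\theta_j|\le C\epsilon_j^{-2}$. Finally, $\epsilon_{j-k}\le(1+k)^4\epsilon_j$, so
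\begin{equation}\label{conv}
\sum_{k=0}^j|z|^k\epsilon_{j-k}\le C\epsilon_j .
\end{equation}

(a) For $x_N\ge0$, we have $[\xi-\sigma+\epsilon_j(e_N,0)]\ge c\epsilon_j(1+[\xi])$. By \eqref{Pb}, the $k$-th derivatives of the $j$-th term of $Y$ are therefore bounded by
\[
C\epsilon_j^{-N-3}\lambda^{-j(\alpha+k)}\big(1+\lambda^{-j}[\xi]\big)^{-N-1-k}
\le C\epsilon_j^{-N-3}\lambda^{j(\alpha_+-\alpha)}[\xi]^{-\alpha_+-k}.
\]
These bounds are summable in $j$, which proves the claims about $Y$. On $Q$, the function $\theta_jZ$ and the derivatives in question are at most $C\epsilon_j^{-N-2}e^{-|x|}$. Since $\epsilon_j^{-N-2}\le C\lambda^{-j(\alpha-\alpha_-)}$, the claims about $\psi_0$ follow from \eqref{scale}.

(b) By \eqref{scale}, the absolute integral over the $j$-th slab equals
\[
I_j=\int_{B_j\cup\Lambda_j}|Y_j|\,\big|(\partial_t+\Delta)(\theta_jZ)\big| .
\]
On $B_j$, the second factor is $O(\epsilon_j^{-N-2})$, and $|B_j|=O(\epsilon_j^{N+2})$. The functions $Y_j$ are uniformly Lipschitz near $\zeta$. By \eqref{root} and \eqref{conv},
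\[
Y_j(\zeta)=\sum_{k=0}^jc_kz^k+O(\epsilon_j)=-\sum_{k>j}c_kz^k+O(\epsilon_j)=O(\epsilon_j).
\]
Thus $B_j$ contributes $O(\epsilon_j)$.

On $\Lambda_j$, put $w(\xi)=\min\{1,|\xi-\sigma|\}e^{-|x|}$. By \eqref{Zzero}, we have $|\partial_NZ|\le Cw$ and $|Z|\le Cx_Nw$. Since $\theta_j$ depends only on $(x_N,t)$ there,
\[
\big|(\partial_t+\Delta)(\theta_jZ)\big|\le Cw/\epsilon_j .
\]
In the terms of \eqref{Yj} with $k\ge1$, the time argument of $P$ is at least $7/8$. By \eqref{Pb} and \eqref{conv}, their sum is $O(\epsilon_j)$ on $\Lambda_j$, and they contribute $O(\epsilon_j)$ to $I_j$.

For the term $k=0$, fix $x_N$ and write $\xi-\sigma+\epsilon_j(e_N,0)=(x',h,\tau)$, where $\epsilon_j\le h\le C\epsilon_j$. Then $w\le C[(x',h,\tau)]^{1/2}$, and \eqref{Pb} gives
\[
\int w\,|P(x',h,\tau)|\,dx'\,d\tau
\le Ch\int_{\R^{N-1}\times\R}[(x',h,\tau)]^{-N-3/2}\,dx'\,d\tau=Ch^{1/2}.
\]
Integrating in $x_N$, we conclude that $I_j\le C\epsilon_j^{1/2}=C(1+j)^{-2}$. This is summable.

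(c) By \eqref{scale}, the integral equals $\int(\theta_jZY_j)(x,-2)\,dx$. At time $-2$, the term $k=0$ of \eqref{Yj} vanishes. For $k\ge1$, the functions $P_k(\xi)=P(D^k\xi-\sigma)$ are uniformly bounded solutions of the heat equation for $t\ge-2$, and they vanish on $\{x_N=0\}$. Hence
\[
\int_{x_N>0}(K_{D^i\zeta}P_k)(x,-2)\,dx=P_k(D^i\zeta)=c_{i+k}.
\]
By dominated convergence, the limit is
$\sum_{i\ge0}\sum_{k\ge1}c_{i+k}z^{i+k}=\Phi$.
\end{proof}

\subsection{A singular state in $\Omega$}
Fix $x_0\in\partial\Omega$ and put $\xi_0=(x_0,T)$.

\begin{proposition}\label{prop:key}
For every $\alpha_-\in(0,\alpha^*)$, there are $v^*\in L^2(\Sigma_T)$ and a function $g$ with the following properties. The functions $g$ and $y^*=Sv^*$ are continuous on $\overline\Omega_T\setminus\{\xi_0\}$, and
\begin{gather}
|g(\xi)|\le C[\xi-\xi_0]^{\alpha_--N-2},\label{gb}\\
\int_{\Omega_T}g\,Sv=0\quad\text{for all }v\in L^\infty(\Sigma_T),\label{orth}\\
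gy^*\in L^1(\Omega_T),\qquad \int_{\Omega_T}gy^*>0 .\label{flux}
\end{gather}
\end{proposition}
\begin{proof}
An affine map followed by a shear $x_N\mapsto x_N-\phi(x')$, with $\phi(0)=0$ and $\nabla\phi(0)=0$, takes $x_0$ to $0$ and takes $\Omega$ locally to $\{x_N>0\}$. Its Jacobian is constant, so $A$ keeps its divergence form, with $C^1$ coefficients. We choose the affine map so that the new coefficient matrix is the identity at $0$. Then
\begin{equation}\label{freeze}
|(A+\Delta)w|\le C\big(|x|\,|\nabla^2w|+|\nabla w|\big).
\end{equation}
We also shift time so that $\xi_0=0$. Choose $\alpha,\alpha_+$ as in Subsection 4.1. Let $\chi$ be a smooth cutoff that equals $1$ near $\xi_0$ and has small support. Define
\[
\psi=\chi\psi_0,\qquad g=\mathcal L^*\psi,\qquad v^*=-\frac{\partial(\chi Y)}{\partial n_A}.
\]
Lemma \ref{lem:half}(a) gives \eqref{gb} and the continuity of $g$. In particular, $g\in L^1(\Omega_T)$. It also gives $|v^*|\le C[\xi]^{-\alpha_+-1}$. As $2(\alpha_++1)<N+1$, we have $v^*\in L^2(\Sigma_T)$.

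By \eqref{freeze}, $|\mathcal L(\chi Y)|\le C[\xi]^{-\alpha_+-1}$. Since $\alpha_+<1$, this source lies in $L^r(\Omega_T)$ for some $r>N/2+1$. The solution $b$ of $\mathcal Lb=\mathcal L(\chi Y)$ with zero initial and Neumann data is therefore continuous on $\overline\Omega_T$. Before the final time, $\chi Y$ is a classical solution, so uniqueness gives
\[
y^*=\chi Y-b .
\]
Again by \eqref{freeze},
\[
g=-\chi(\partial_t+\Delta)\psi_0+O\big([\xi]^{\alpha_--N-1}\big).
\]
The product of $\chi Y$ with the first term is integrable by Lemma \ref{lem:half}(b). Its product with the second is integrable because $\alpha_+-\alpha_-<1$. Hence $gy^*\in L^1(\Omega_T)$.

Up to any time $\tau$ before the final time, $\psi$ is supported in a compact subset of $\Omega$, and it vanishes initially. Testing \eqref{state} with $\psi$ gives, for every state $y=Sv$,
\[
\int_{\Omega_T\cap\{t<\tau\}}gy=-\int_\Omega(\psi y)(x,\tau)\,dx .
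\]
Take $\tau=t_j$ and let $j\to\infty$. If $y$ is bounded, the right-hand side tends to zero by Lemma \ref{lem:half}(a). This proves \eqref{orth}. For $y=y^*$, the function $\chi y^*-Y$ is bounded on the half-space. By Lemma \ref{lem:half}(a) and (c), the right-hand side tends to a positive multiple of $-\Phi$. This proves \eqref{flux}.
\end{proof}

\subsection{The gap and the failure of the algorithm}

\begin{theorem}\label{thm:gap}
Let $\Omega$, $T$ and $A$ be as in Subsection 2.1. Let $m>m^*$, $\gamma>2$ and $0<\eps\le\frac12$. There are $\kappa>0$, $y_d\in C_c^\infty(\Omega_T)$ and $\mu\in C(\overline\Omega_T)$ with $0\le\mu\le\eps$ such that problem \eqref{P} with the cost \eqref{cost} has the following properties.
\begin{enumerate}
\item[(i)] $J(\bar v)\le\eps$.
\item[(ii)] $J(v)\ge1+\eps$ for every $v\in L^\gamma(\Sigma_T)$.
\item[(iii)] If $v_n\in L^\gamma(\Sigma_T)$, $\sup_nJ(v_n)<\infty$ and $v_n\rightharpoonup v$ in $L^2(\Sigma_T)$, then $J(v)\ge1+\eps$.
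\end{enumerate}
Properties (i)--(iii) also hold for some $F\in C^\infty(\overline\Omega_T\times\R)$ that is convex in $y$ and satisfies Assumption \ref{A} with exponent $m$.
\end{theorem}
\begin{proof}
We may decrease $\gamma$ so that Lemma \ref{lem:S} applies. Since $m$ and $\gamma^\sharp$ both exceed $m^*$, we can choose $0<\alpha_0<\alpha_-<\alpha^*$ with
\begin{equation}\label{exp}
\alpha_0\min\{m,\gamma^\sharp\}>N+2 .
\end{equation}
Take $v^*$ and $g$ from Proposition \ref{prop:key}, and multiply them by positive constants so that
\[
\|v^*\|^2\le\eps,\qquad \int_{\Omega_T}gy^*=3 .
\]
By \eqref{gb} and \eqref{exp}, $g$ lies in the dual of $L^{\gamma^\sharp}(\Omega_T)$. By Lemma \ref{lem:S} and density, \eqref{orth} therefore holds for all $v\in L^\gamma(\Sigma_T)$.

\smallskip\noindent\emph{Definition of the cost.}
A partition of unity gives functions $\hat g$ and $h$, smooth on $\overline\Omega_T\setminus\{\xi_0\}$, with
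\[
0\le\hat g-|g|\le1,\qquad 0\le h-|y^*|-[\xi-\xi_0]^{-\alpha_0}\le1 .
\]
By \eqref{gb}, \eqref{flux} and $\alpha_0<\alpha_-$, the product $\hat gh$ is integrable. By \eqref{gb} and \eqref{exp},
\[
\hat gh^{1-m}\le C[\xi-\xi_0]^{m\alpha_0-N-2}\to0\qquad\text{as }\xi\to\xi_0 .
\]
Choose a smooth cutoff $0\le\varphi\le1$, equal to $1$ near $\xi_0$, with support so small that
\[
\delta:=\int_{\Omega_T}\varphi\hat gh\le\frac\eps4,\qquad \mu:=\varphi\hat gh^{1-m}\le\eps .
\]
With $\mu(\xi_0)=0$, the weight $\mu$ is continuous. Put $\kappa=1+\|(1-\varphi)g\|_2^2$, and choose $y_d\in C_c^\infty(\Omega_T)$ with $\kappa\|y^*-y_d\|_2^2\le\eps/4$. Define
\[
F(\xi,y)=\frac\kappa2(y-y_d)^2+W(\xi,y),\qquad W(\xi,y)=\varphi\hat gh\,\Theta(y/h),
\]
with $W(\xi_0,\cdot)=0$. Here $\Theta\ge0$ is an even $C^2$ function such that
\[
\Theta\le1\text{ on }[-1,1],\qquad \Theta(r)\ge|r|^m\text{ for }|r|\ge2,\qquad 0\le\Theta''(r)\le C|r|^{m-2}.
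\]
Then $0\le W''_{yy}\le C\mu|y|^{m-2}$ and $W'_y(\cdot,0)=0$. We use two choices of $\Theta$. Both vanish at $0$, so Assumption \ref{A} holds.
\begin{itemize}
\item The choice $\Theta(r)=|r|^m$ gives \eqref{cost}.
\item Let $\Theta(0)=\Theta'(0)=0$ and $\Theta''(r)=M\eta(|r|-\frac12)|r|^{m-2}$, with $M$ large. Then $\Theta$ is smooth and vanishes on $[-1,1]$. Since $h\to\infty$ at $\xi_0$, the function $W$ vanishes near every point $(\xi_0,y)$. Thus $F\in C^\infty(\overline\Omega_T\times\R)$.
\end{itemize}

\noindent\emph{Proof of (i).} Since $|y^*|\le h$,
\[
J(\bar v)\le J(v^*)\le\frac\eps2+\frac\eps8+\delta\le\eps .
\]

\noindent\emph{Proof of (ii).} The inequality $|r|\le2+\Theta(r)$ gives
\[
\varphi|g||y|\le2\varphi\hat gh+W(\cdot,y).
\]
So $g\,Sv$ is integrable whenever $J(v)<\infty$. Let $v\in L^2(\Sigma_T)$ have finite cost, and suppose that $y=Sv$ satisfies $\int gy=0$. Then
\begin{align*}
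3=\int_{\Omega_T}g(y^*-y)
&\le\int_{\Omega_T}\varphi|g|\big(|y^*|+|y|\big)+\sqrt\kappa\,\|y^*-y_d\|_2+\sqrt\kappa\,\|y-y_d\|_2\\
&\le3\delta+\int_{\Omega_T}W(\cdot,y)+\frac12+\frac12+\frac\kappa2\|y-y_d\|_2^2\\
&\le\frac{11}8+J(v).
\end{align*}
Hence $J(v)\ge\frac{13}8\ge1+\eps$. This applies to every $v\in L^\gamma(\Sigma_T)$ of finite cost.

\smallskip\noindent\emph{Proof of (iii).} By lower semicontinuity, $J(v)<\infty$. By the preceding step, it suffices to show that $\int g\,Sv=0$. Let $B$ be a neighbourhood of $\xi_0$ in $\overline\Omega_T$ on which $\varphi=1$. H\"older's inequality and $|r|^m\le2^m+\Theta(r)$ give
\[
\int_B|g\,Sv_n|\le\Big(\int_B\mu|Sv_n|^m\Big)^{1/m}\Big(\int_B\hat gh\Big)^{1/m'}
\le\big(2^m\delta+J(v_n)\big)^{1/m}\Big(\int_B\hat gh\Big)^{1/m'} .
\]
This tends to zero, uniformly in $n$, as $B$ shrinks to $\xi_0$. Outside $B$, the function $g$ is bounded and $Sv_n\rightharpoonup Sv$ in $L^2$. Therefore $\int g\,Sv=\lim_n\int g\,Sv_n=0$.
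\end{proof}

\begin{corollary}\label{cor}
Let $m>m^*$, and let $F$ be either cost of Theorem \ref{thm:gap}, with $\gamma=q$.
\begin{enumerate}
\item[(i)] $\mathcal R(v)\ge1$ for every $v\in\V$.
\item[(ii)] For every $v_0\in\V$, all penalties $\rho_k\ge0$ and every $k$, Algorithm \ref{alg} satisfies
\[
J(v_k)\ge J(\bar v)+1,\qquad \|v_{k+1}-v_k\|\ge\frac{\sqrt2}{1+2\rho_k}.
\]
If the penalties are bounded, the iterates do not converge in $L^2(\Sigma_T)$.
\item[(iii)] If $v_n\in\V$ and $v_n\rightharpoonup\bar v$ in $L^2(\Sigma_T)$, then $J(v_n)\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem \ref{thm:gap} gives $J(v)-J(\bar v)\ge1$ on $\V$. Now (i) follows from Lemma \ref{lem:inc}, and (ii) from \eqref{step}. In (iii), a subsequence of bounded cost would contradict Theorem \ref{thm:gap}(i) and (iii).
\end{proof}

So the exponent in Theorem \ref{thm:pos} cannot be raised, even for smooth convex costs. Parts (i) and (iii) do not refer to a particular algorithm. They also apply to adaptive penalties, to Newton-type methods and to finite element approximations of the control, provided that the controls lie in $\V$ and that $J$ and $\mathcal R$ are those of the exact problem.

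\subsection{Distributed control}
Let $N=3$, and let $\omega$ be a domain of class $C^2$ with $\overline\omega\subset\Omega$. Put $\omega_T=\omega\times(0,T)$. Consider the state equation $\mathcal Ly=\mathbf 1_\omega u$, with zero initial and Neumann data, and the cost $\int_{\Omega_T}F+\frac12\int_{\omega_T}u^2$. The Hamiltonian is now $\frac12u^2+pu$.

\begin{theorem}
For this problem, Theorems \ref{thm:pos} and \ref{thm:gap} and Corollary \ref{cor} hold with $m^*=10$, with $\omega_T$ in place of $\Sigma_T$, and with $\V=L^q(\omega_T)$ for any $q>5/2$.
\end{theorem}
\begin{proof}
The parabolic dimension of $\omega_T$ is $d=5$, so $\alpha^*=N-d/2=\frac12$ and $m^*=10$. The proofs in Sections 2 and 3 apply with $-p$ in place of $p$. Subsection 4.3 uses only those results and Proposition \ref{prop:key}, so it remains to prove that proposition.

Take $x_0\in\partial\omega$, and flatten $\partial\omega$ as before, so that $\omega$ becomes $\{x_N<0\}$ locally. Extend $\psi_0$ to $x_N<0$ by zero, and extend $Y$ by
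\[
6Y(x',-x_N,t)-8Y(x',-2x_N,t)+3Y(x',-3x_N,t).
\]
The extension is $C^2$ across $\{x_N=0\}$. It satisfies the bounds of Lemma \ref{lem:half}(a), together with $|\partial_tY|\le C[\xi]^{-\alpha_+-2}$.

Let $u^*$ be the restriction of $\mathcal L(\chi Y)$ to $\omega_T$. Then $|u^*|\le C[\xi]^{-\alpha_+-2}$, which is square integrable because $2(\alpha_++2)<5$. Outside $\omega$, we still have $|\mathcal L(\chi Y)|\le C[\xi]^{-\alpha_+-1}$. Hence $Su^*-\chi Y$ is continuous on $\overline\Omega_T$. Since $\psi=\chi\psi_0$ vanishes on $\omega_T$, the control does not appear when the state equation is tested with $\psi$. The rest of the proof is unchanged.
\end{proof}

Our examples use the dependence of the fast-growing term on $(x,t)$. We do not know whether a gap can occur for \eqref{cost} with a constant weight $\mu$.

\end{document}
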